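# A Dimension-Free Bahadur Representation for Geometric Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** Building on Cheng and De Gooijer (2004), we study the Bahadur representation of the kernel estimator of a geometric conditional quantile, for i.i.d. data with responses in a separable Hilbert space. Assume that the conditional laws near a given covariate value put mass at most $(r/\tau)^\kappa$ on every ball of radius $r$, where $\kappa>1$. Let $N$ be the effective sample size, $b$ the smoothing bias, $t\ge1$ and $\varepsilon=\sqrt{t/N}+b$. For small $\varepsilon$ we show that, with probability at least $1-e^{-t}$, the remainder is at most of order $\varepsilon^2$, $\varepsilon^2\log(1/\varepsilon)$ or $\varepsilon^\kappa$, according as $\kappa>2$, $\kappa=2$ or $\kappa<2$. The bound holds simultaneously for all indices $u$ with $\|u\|\le\rho<1$. Its constants depend on $\kappa$, $\tau$, $\rho$ and the spread of the conditional law, but not on the dimension. Examples show that none of the three orders can be improved. Under standard conditions on the kernel, design and bandwidth we deduce almost sure rates, including rates that are uniform in the covariate.

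**AMS subject classification:** 62G20, 62G08, 60E15.

**Key words and phrases:** Bahadur representation; geometric conditional quantile; Hilbert space; kernel function; small ball probability.

## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$. The covariate $X$ lies in $\mathbb R^s$, and the response $Y$ lies in a real separable Hilbert space $H$ of dimension $d$, $2\le d\le\infty$. Geometric conditional quantiles describe how the center and the outer parts of the law of $Y$ move with $X$. They are usually inspected as a family, for instance through contours, and the response is often a long vector or a curve. One therefore wants a linear approximation of their estimator that holds for many indices at once and does not deteriorate with $d$.

Following Chaudhuri (1996), put $\Phi(u,z)=\|z\|+\langle u,z\rangle$ for $\|u\|<1$. Write $F=F(\cdot|x)$ for the law of $Y$ given $X=x$. The quantile $Q(u|x)$ is a minimizer over $\theta\in H$ of $\int\{\Phi(u,y-\theta)-\Phi(u,y)\}F(dy)$. For a measurable kernel $0\le K\le1$ and a bandwidth $h_n$, let $W_i=K((x-X_i)/h_n)$ and $w_{n,i}=W_i/\sum_jW_j$. The estimator is any

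$$\hat Q_n(u|x)\in\arg\min_{\theta\in H}\sum_{i=1}^nw_{n,i}\Phi(u,Y_i-\theta).\tag{1.1}$$

Let $U(z)=z/\|z\|$ and $P(z)=\|z\|^{-1}(\mathrm{Id}-U(z)\otimes U(z))$, both being zero at $z=0$. With $D(u|x)=\int P(y-Q(u|x))F(dy)$, the Bahadur remainder is

$$R_n(u|x)=\hat Q_n(u|x)-Q(u|x)-D(u|x)^{-1}\sum_{i=1}^nw_{n,i}\{U(Y_i-Q(u|x))+u\}.\tag{1.2}$$

Cheng and De Gooijer (2004, Theorem 2.1) extended the unconditional results of Chaudhuri (1992, 1996) to this estimator. They proved that almost surely $R_n=O(\log n/(nh_n^s))$ if $d\ge3$, and $R_n=o((\log n/(nh_n^s))^w)$ for all $0<w<1$ if $d=2$. There $d<\infty$, $u$ and $x$ are fixed, and the bandwidth is strongly undersmoothed. Finer results in fixed dimension and without covariates are due to Koltchinskii (1994) and Arcones (1998).

In Hilbert spaces, Chakraborty and Chaudhuri (2014, Theorem 3.3) project the data on $d(n)$ coordinates and obtain, for one index, a remainder of order $d(n)\log n/n$. Chowdhury and Chaudhuri (2019) carry this approach over to kernel conditional quantiles. Romon (2022) dispenses with the projection in the unconditional problem, with asymptotic results for a fixed index. Dimension-free deviation bounds are known for the geometric median (Minsker and Strawn, 2023) and, uniformly over the space, for the empirical spatial distribution function (Gnettner, Yeon and Kokoszka, 2026). To our knowledge, no bound of the optimal order on (1.2) is available uniformly over an infinite-dimensional ball of indices, even without covariates.

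In this paper we prove such a bound, for finite samples, under a small ball condition and a bias condition. No projection of the data and no positive moment of $Y$ is needed. The main difficulty is that the index set is not compact, so the usual grid argument is unavailable. We split $P$ into dyadic shells and cover the relevant centers by balls chosen from the data. Within each ball we use a contraction inequality, and we pay for the number of balls with the empirical mass that they carry.

Section 2 contains the conditions and the upper bounds, and Section 3 gives matching lower bounds. Section 4 treats a regression model with functional or high-dimensional response, and Section 5 summarizes. The proofs are in the Appendix. Throughout, $B(\theta,r)$ is a closed ball, operators carry the operator norm, and

$$N=n\,\mathbb EW_1>0,\qquad \bar F(A)=\mathbb E[W_1\mathbb 1(Y_1\in A)]/\mathbb EW_1 .$$

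Thus $N$ is the effective sample size and $\bar F$ is the kernel-smoothed conditional law.

## 2 Main Result

For $\kappa>1$ and $0<\varepsilon\le1$ define

$$\omega(\varepsilon)=\begin{cases}\varepsilon^2,&\kappa>2,\\ \varepsilon^2\log(e/\varepsilon),&\kappa=2,\\ \varepsilon^\kappa,&1<\kappa<2,\end{cases}\qquad\psi(\varepsilon)=\omega(\varepsilon)/\varepsilon,\qquad\psi(0)=0 .$$

The function $\psi$ is increasing and $\psi(\varepsilon)\ge\varepsilon$. Let $J$ be any nonempty subset of the open unit ball of $H$. The first two conditions concern fixed $n$ and $x$. The last two are used only for almost sure rates.

CONDITION 1. *There are $\kappa>1$, $\tau>0$ and a set $\Theta\supseteq\{Q(u|x):u\in J\}$ such that, for $G=F$ and $G=\bar F$,*

$$G(B(\theta,r))\le(r/\tau)^\kappa\qquad(\theta\in\Theta,\ r>0).\tag{2.1}$$

CONDITION 2. *There is $b\in[0,1]$ such that, for all $u\in J$ and $\theta=Q(u|x)$,*

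$$\Big\|\int U(y-\theta)(\bar F-F)(dy)\Big\|\le b,\qquad\tau\Big\|\int P(y-\theta)(\bar F-F)(dy)\Big\|\le\psi(b).$$

CONDITION 3. *$K(z)=K_0(\|z\|)$, where $K_0$ is non-increasing and vanishes on $(1,\infty)$, and $\int K>0$. On a neighborhood of a compact set $I\subset\mathbb R^s$, $X$ has a density that is bounded and bounded away from zero.*

CONDITION 4. *$h_n\to0$. With fixed $\kappa>1$, $\tau$ and $\Theta\supseteq\{Q(u|x):u\in J,x\in I\}$, (2.1) holds for $G=F(\cdot|x')$ for every $x'$ in a neighborhood of $I$. For some $\beta,c_0>0$ and all large $n$, Condition 2 holds at every $x\in I$ with $b=c_0h_n^\beta$.*

Under Condition 1, $D(u|x)$ is a bounded operator. We measure its invertibility by

$$\lambda(u|x)=\min\Big\{1,\ \tau\inf_{\|v\|=1}\langle v,D(u|x)v\rangle\Big\}.$$

**Theorem 2.1.** *For each $\kappa>1$ there is a constant $C$, depending on $\kappa$ only, with the following property. Assume Conditions 1 and 2, let $t\ge1$, and suppose that $\varepsilon=\sqrt{t/N}+b\le1$. Then, on an event of probability at least $1-e^{-t}$,*

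$$\|\hat Q_n(u|x)-Q(u|x)\|\le\frac{C\tau\varepsilon}{\lambda(u|x)},\qquad\|R_n(u|x)\|\le\frac{C\tau\,\omega(\varepsilon)}{\lambda(u|x)^3}\tag{2.2}$$

*for all $u\in J$ with $\lambda(u|x)^2\ge C\psi(\varepsilon)$, and for every choice of the minimizer in (1.1).*

When (2.1) holds at all centers, it also bounds $\lambda(u|x)$ from below.

**Corollary 2.2.** *Let $0<\rho<1$ and $J=B(0,\rho)$. Assume Condition 1 with $\Theta=H$ and Condition 2. Let $T$ be the radius of a ball of $F$-measure at least $(3+\rho)/4$. There are $c,C>0$, depending only on $\kappa$, $\rho$ and $T/\tau$, such that for all $t\ge1$ with $\sqrt{t/N}+b\le c$, with probability at least $1-e^{-t}$,*

$$\sup_{\|u\|\le\rho}\|R_n(u|x)\|\le C\tau\,\omega\big(\sqrt{t/N}+b\big).$$

**Corollary 2.3.** *Assume Conditions 3 and 4, and that $\inf_{x\in I,u\in J}\lambda(u|x)>0$.*

*(i) If $nh_n^s/\log n\to\infty$, then almost surely*

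$$\sup_{x\in I}\sup_{u\in J}\|R_n(u|x)\|=O\Big(\omega\Big(\sqrt{\tfrac{\log n}{nh_n^s}}+h_n^\beta\Big)\Big).$$

*(ii) If $nh_n^s/\log\log n\to\infty$ and $\sup\{h_m/h_n:n/2\le m\le2n\}<\infty$, then for each $x\in I$, almost surely*

$$\sup_{u\in J}\|R_n(u|x)\|=O\Big(\omega\Big(\sqrt{\tfrac{\log\log n}{nh_n^s}}+h_n^\beta\Big)\Big).$$

The assumptions of the next corollary follow from Conditions 1 to 4 of Cheng and De Gooijer (2004), with $\beta$ equal to their $\lambda_1$ and $K$ multiplied by a constant. It therefore contains their Theorem 2.1, makes it uniform in $u$, and improves its rate for $d=2$.

**Corollary 2.4.** *Let $H=\mathbb R^d$ with $2\le d<\infty$, and let $(X,Y)$ have a density $f$. Assume that $g(x)=\int f(x,y)dy>0$, that $f(x,\cdot)$ is bounded on bounded sets, and that $\int|f(x+z,y)-f(x,y)|dy=O(\|z\|^\beta)$ as $z\to0$, for some $\beta>0$. Let $K$ be bounded away from zero on a ball around the origin and vanish outside it. If $nh_n^s/\log n\to\infty$ and $nh_n^{s+\beta}=O(\log n)$, then for every $0<\rho<1$, almost surely,*

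$$\sup_{\|u\|\le\rho}\|R_n(u|x)\|=\begin{cases}O\big(\log n/(nh_n^s)\big),&d\ge3,\\ O\big((\log n)^2/(nh_n^s)\big),&d=2.\end{cases}$$

Inequality (2.1) holds with $\Theta=H$ and integer $\kappa\ge2$ whenever some $\kappa$-dimensional orthogonal projection of $G$ has a bounded density. The exponent plays the role of the volume dimension of Kim, Shin, Rinaldo and Wasserman (2019), and small ball estimates are also central in Minsker and Strawn (2023). For $\kappa>2$, (2.1) is slightly stronger than a bound on $\int\|y-\theta\|^{-2}G(dy)$, which is the type of condition used in the earlier Hilbert space results for a single index.

Theorem 2.1 and Corollary 2.2 use only that the pairs $(W_i,Y_i)$ are i.i.d. with $0\le W_i\le1$. They therefore cover functional covariates and dimensions $d$ that grow with $n$ at any speed. They also cover unconditional quantiles, where $W_i=1$, $N=n$ and $b=0$. In that case Corollary 2.2 with $\kappa>2$ gives a remainder $O_P(1/n)$ uniformly over $\|u\|\le\rho$, with no logarithmic factor.

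## 3 Lower Bounds

### 3.1 Design

Let $2\le d<\infty$ and $1<\kappa\le d$. Let $F_0$ have density proportional to $\|y\|^{\kappa-d}$ on the half ball $\{y\in\mathbb R^d:\|y\|<1,\ y_1<0\}$. For $\kappa=d$ this is a uniform law. Put $u=-\int U\,dF_0$, so that $\|u\|<1$ and the $u$-th quantile of $F_0$ is the origin. For $0\le a\le1/2$ define

$$dF_a=(1+a\zeta)\,dF_0,\qquad\zeta(y)=(U_1(y)+u_1)\Big(\|y\|-\frac{\kappa-1}\kappa\Big),$$

where the subscript 1 denotes the first coordinate. Note that $|\zeta|\le1$ on the half ball.

Under $F_0$ the variables $\|Y\|$ and $U(Y)$ are independent, with $\mathbb E\|Y\|=\kappa/(\kappa+1)$ and $\mathbb E\|Y\|^{-1}=\kappa/(\kappa-1)$. Hence $F_a$ is a probability measure and

$$\int(U+u)\,dF_a=a\vartheta e_1,\qquad\int P\,dF_a=\int P\,dF_0=:D .\tag{3.1}$$

Here $e_1$ is the first basis vector and $\vartheta=\mathrm{Var}_{F_0}(U_1)/(\kappa(\kappa+1))\in(0,1)$. By symmetry $D$ is diagonal.

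The densities of the $F_a$ are bounded by a fixed multiple of the radially non-increasing function $\|y\|^{\kappa-d}$. So all $F_a$ satisfy (2.1) with $\Theta=H$ and a common $\tau$. Finally, let $X$ be uniform on $[-2,2]^s$, let $I=[-1,1]^s$, let $K$ be the indicator of the unit ball, and let $h_n\le1$.

### 3.2 Results

**Theorem 3.1.** *In this design the following statements hold, with positive constants $c,t_0$ that do not depend on $n$ or $t$.*

*(i) Let $Y\sim F_0$ be independent of $X$, so that $b=0$. For $x\in I$ and $t_0\le t\le cN$,*

$$\mathbb P\big\{\|R_n(u|x)\|\ge c\,\omega(\sqrt{t/N})\big\}\ge e^{-t}.$$

*(ii) In the same model, if $nh_n^s\sim n^\gamma$ with $0<\gamma<1$, then almost surely, for all large $n$,*

$$\sup_{x\in I}\|R_n(u|x)\|\ge c\,\omega\big(\sqrt{\log n/(nh_n^s)}\big).$$

*(iii) Let $F(\cdot|x')=F_{a(x')}$ with $a(x')=\min(\|x'\|^\beta,1/2)$ and $\beta>0$. Condition 2 then holds at $x=0$ with $J=\{u\}$ and $b=h_n^\beta$. If $h_n\to0$ and $nh_n^{s+2\beta}\to\infty$, then*

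$$\liminf_{n\to\infty}\mathbb P\big\{\|R_n(u|0)\|\ge c\,\omega(h_n^\beta)\big\}\ge1/2 .$$

Thus the dependence of Corollary 2.2 on $t$, $N$ and $b$ is optimal, even for a single index, and so is the stochastic term in Corollary 2.3(i). In particular, for bounded planar densities the rate $(\log n)^2/(nh_n^s)$ cannot be improved uniformly in $x$.

The results also identify the admissible bandwidths. Let $\kappa>2$ and $nh_n^s\sim n^\gamma$. Corollary 2.3(i) gives the rate $\log n/(nh_n^s)$ for

$$0<\gamma\le\frac{2\beta}{2\beta+s},$$

and by Theorem 3.1(iii) a bias of order $h_n^\beta$ can destroy this rate for every larger $\gamma<1$. The endpoint is the bandwidth that balances squared bias and variance. Cheng and De Gooijer (2004) require $\gamma<d\beta/((d+1)s+d\beta)$, where $\beta$ is the smaller of their two Hölder exponents.

The planar example has a density with a jump at the quantile, so it does not exclude a smaller logarithmic factor for smooth densities. We do not claim optimality for the power of $\lambda$ in (2.2) or for the iterated logarithm in Corollary 2.3(ii).

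## 4 Application

Consider $Y=m(X)+\mathcal E$, where $\mathcal E$ is a centered Gaussian element of $H$, independent of $X$, with covariance eigenvalues $\varsigma_1\ge\varsigma_2\ge\cdots$. Suppose that the first two principal components leave a fraction $\eta>0$ of the variance unexplained:

$$\varsigma:=\sum_{j\ge3}\varsigma_j\ge\eta\sum_{j\ge1}\varsigma_j>0 .$$

Since $6\sum_{i<j<k}\varsigma_i\varsigma_j\varsigma_k\ge\varsigma^3$, for every $\theta\in H$ we have

$$\mathbb P(\|\mathcal E-\theta\|\le r)\le e^{1/2}\,\mathbb Ee^{-\|\mathcal E-\theta\|^2/(2r^2)}\le e^{1/2}\prod_j\Big(1+\frac{\varsigma_j}{r^2}\Big)^{-1/2}\le\frac{\sqrt{6e}\,r^3}{\varsigma^{3/2}} .$$

So Condition 1 holds with $\Theta=H$, $\kappa=3$ and $\tau=\sqrt\varsigma/2$. By Chebyshev's inequality we may take $T/\tau=4/\sqrt{\eta(1-\rho)}$.

Assume that $\|m(x)-m(x')\|\le L\tau\|x-x'\|^\beta$ and that $K$ vanishes outside the unit ball. For nonzero $z,z'$,

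$$\|U(z)-U(z')\|\le\frac{2\|z-z'\|}{\|z\|},\qquad\|P(z)-P(z')\|\le5\|z-z'\|\big(\|z\|^{-2}+\|z'\|^{-2}\big).\tag{4.1}$$

The small ball bound gives $\mathbb E\|\mathcal E-\theta\|^{-2}\le3/\tau^2$, so Condition 2 holds with $b=30Lh_n^\beta$ when this is at most 1. By Corollary 2.2, for $t\ge1$ and with probability at least $1-e^{-t}$,

$$\sup_{\|u\|\le\rho}\|R_n(u|x)\|\le C(\eta,\rho)\,\tau\Big(\frac tN+L^2h_n^{2\beta}\Big),$$

provided that the last bracket is at most some $c(\eta,\rho)>0$. For isotropic errors in $\mathbb R^d$ one may take $\eta=1/3$ for every $d\ge3$, so $d$ may be arbitrarily larger than $n$. For Brownian motion in $L^2[0,1]$ one may take $\eta=0.09$.

## 5 Summary

Under a small ball condition and a bias condition, we have bounded the Bahadur remainder of the kernel geometric conditional quantile for finite samples. The bound is uniform over balls of indices of radius less than one and does not involve the dimension of the response. Its order in the effective sample size, the confidence level and the bias cannot be improved under these conditions. The theorem of Cheng and De Gooijer (2004) follows in a stronger form.

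## Appendix A: Proofs of the Main Results

### A.1 Some lemmas

Let $\sigma_i,\sigma_i'$ be independent random signs, independent of the data, and let $\mathbb E_\sigma$ denote expectation over the signs. Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We use the symmetrization inequality, Doob's $L^p$ inequality and Chernoff's bound

$$\mathbb P(S>z)\le(e\Lambda/z)^z\qquad(z>0),\tag{A.1}$$

where $S$ is a sum of independent $[0,1]$-valued variables and $\mathbb ES\le\Lambda$. We also need two known facts.

**Fact A.1** (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). *Let $\mathcal A\subset\mathbb R^n$ satisfy $\sum_ia_i^2\le v$ for all $a\in\mathcal A$, and let $Z=\sup_{a\in\mathcal A}|\sum_i\sigma_ia_i|$. Then $\mathbb P(Z>\mathbb EZ+z)\le e^{-z^2/(8v)}$ for $z>0$. Consequently $\|(Z-\mathbb EZ)_+\|_p\le C\sqrt{pv}$ for $p\ge1$, with $C$ absolute.*

We call $v$ a variance bound. By duality, the fact applies to suprema of norms of signed sums of vectors or operators, with $a_i^2$ replaced by the squared norms.

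**Fact A.2** (Maurer, 2016). *Let $\phi_i:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz, and let $f_i,g_i$ be bounded real functions on a set $\mathcal S$. Then*

$$\mathbb E\sup_{z\in\mathcal S}\sum_i\sigma_i\phi_i(f_i(z),g_i(z))\le\sqrt2L\,\mathbb E\sup_{z\in\mathcal S}\sum_i\{\sigma_if_i(z)+\sigma_i'g_i(z)\}.$$

Replacing $Y$ by $Y/\tau$, we assume that $\tau=1$. Since (2.1) extends to the closure of $\Theta$, we take $\Theta$ closed. The suprema over $\Theta$ below are then suprema of jointly Borel functions over a Polish space, and are measurable in the completed probability space. In this subsection $C$ depends on $\kappa$ only and may change from line to line.

Let $\chi$ equal 0 on $[0,1/4]$ and 1 on $[1/2,\infty)$, and be linear in between. For $r>0$ put

$$q_r(z)=\min(1,r^2/\|z\|^2),\qquad P_r(z)=\chi(\|z\|/r)P(z),\qquad A_r=P_r-P_{2r}.$$

Then $\|P_r(z)\|\le4\sqrt{q_r(z)}/r$ and $\|A_r(z)\|\le4/r$. Also $A_r(z)=0$ unless $r/4<\|z\|<r$. If $G$ satisfies (2.1), integration by parts gives, for $\theta\in\Theta$ and $0<\varepsilon\le1$,

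$$\int q_\varepsilon(y-\theta)G(dy)\le C\omega(\varepsilon),\qquad\int_{B(\theta,\varepsilon)}\frac{G(dy)}{\|y-\theta\|}\le C\varepsilon^{\kappa-1}\le C\psi(\varepsilon).\tag{A.2}$$

For a finite signed measure $\nu$ write $\|\nu\|_\phi=\sup_{\theta\in\Theta}\|\int\phi(y-\theta)\nu(dy)\|$, and define the seminorm

$$[\nu]_\varepsilon=\frac{|\nu(H)|+\|\nu\|_U}\varepsilon+\frac{\|\nu\|_{P_\varepsilon}}{\psi(\varepsilon)}+\frac{\|\nu\|_{q_\varepsilon}}{\omega(\varepsilon)} .$$

In terms of the total variation of $\nu$,

$$[\nu]_\varepsilon\le7\varepsilon^{-2}|\nu|(H).\tag{A.3}$$

Put $a_i=W_i/N$, $\mu=\sum_ia_i\delta_{Y_i}$ and $\mu^\circ=\sum_i\sigma_ia_i\delta_{Y_i}$. Thus $\mathbb E\mu=\bar F$ and $a_i^2\le a_i/N$. Put also

$$M(r)=\sup_{\theta\in\Theta}\mu(B(\theta,r)),\qquad Z_r(\theta)=\sum_i\sigma_ia_iA_r(Y_i-\theta).$$

If $\kappa>2$, let $\alpha=(2+\kappa)/2$ and fix $\ell=\ell(\kappa)>2$ with $\alpha(1/2-1/\ell)>1$. If $\kappa\le2$, let $\ell=2$. In Lemmas A.3 to A.6 we assume that $\bar F$ satisfies (2.1) and that

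$$t\ge1,\qquad\sqrt{t/N}\le\varepsilon\le1,\qquad p=\ell t .$$

In particular $N\ge1$ and $p/N\le C\varepsilon^2$. We first bound the largest empirical mass of a ball.

**Lemma A.3.** *We have $\|\mu(H)\|_p\le C$ and, for all $r>0$,*

$$\|M(r)\|_p\le C\Big\{(r\wedge1)^\kappa+\frac{p+\log N}N\Big\}.\tag{A.4}$$

*If $\kappa>2$, then also*

$$\|M(r)\|_p\le C\{(r\wedge1)^\alpha+\varepsilon^2\}.\tag{A.5}$$

*Proof.* By (A.1), $\mathbb P(N\mu(H)>z)\le e^{-z}$ for $z\ge e^2N$. Hence $\|\mu(H)\|_p\le C(1+p/N)\le C$. This also settles the case $r\ge1$.

Let $r<1$ and $S_j=\sum_{i\ne j}W_i\mathbb 1(\|Y_i-Y_j\|\le2r)$. Suppose that $NM(r)>1+z$, where $z>0$. Then some ball $B(\theta,r)$ with $\theta\in\Theta$ carries total weight above $1+z$, and every $Y_j$ in it has $S_j>z$. Therefore

$$\sum_jW_j\mathbb 1\{\mathrm{dist}(Y_j,\Theta)\le r,\ S_j>z\}\ge1 .$$

Given $(W_j,Y_j)$ with $\mathrm{dist}(Y_j,\Theta)\le r$, the sum $S_j$ has mean at most $N(3r)^\kappa$. Markov's inequality and (A.1) give

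$$\mathbb P\{NM(r)>1+z\}\le N\,(e3^\kappa Nr^\kappa/z)^z.\tag{A.6}$$

For $z\ge e^23^\kappa Nr^\kappa$ this is at most $Ne^{-z}$, which proves (A.4).

Let $\kappa>2$ and $\alpha'=(\alpha+\kappa)/2$. If $r\ge N^{-1/\alpha'}$, then $N^{-1}\log N\le CN^{-\alpha/\alpha'}\le Cr^\alpha$, and (A.5) follows from (A.4). Otherwise $Nr^\kappa\le N^{-c}$ with $c=\kappa/\alpha'-1>0$. Then (A.6) is at most $e^{-z}$ for $z\ge\max(e^23^\kappa,1/c)$, so $\|M(r)\|_p\le Cp/N\le C\varepsilon^2$. □

The next lemma replaces the grid used in finite dimensions.

**Lemma A.4.** *For every $c\in\Theta$ and $r>0$,*

$$\mathbb E_\sigma\sup_{\theta\in B(c,2r)}\|Z_r(\theta)\|\le Cr^{-1}\sqrt{M(3r)/N}.$$

*Proof.* The data are held fixed. Since $A_r(z)=r^{-1}A_1(z/r)$, we may translate and rescale so that $c=0$ and $r=1$. Discard all $i$ with $\|Y_i\|>3$ or $a_i=0$, as they do not contribute. It suffices to prove the bound $C(\sum a_i^2)^{1/2}$, with the sum over the remaining indices.

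For a unit vector $v$ we have $\langle v,A_1(z)v\rangle=\Psi(\|z\|^2,\langle z,v\rangle)$, where

$$\Psi(\xi_1,\xi_2)=\frac{\chi(\sqrt{\xi_1})-\chi(\sqrt{\xi_1}/2)}{\sqrt{\xi_1}}\Big(1-\frac{\xi_2^2\wedge1}{\xi_1}\Big)\qquad(1/16\le\xi_1\le1)$$

and $\Psi=0$ for other $\xi_1$. This function is Lipschitz on $\mathbb R^2$ with an absolute constant. The functions $\phi_i(\xi)=a_i\Psi(\xi/a_i)$ have the same constant.

Enlarge the range of $\theta$ to $B(0,4)$. All remaining terms vanish when $\|\theta\|=4$. So the quadratic form of the remaining sum and its negative both have nonnegative suprema, and these suprema have the same law. The operators are self-adjoint. By Fact A.2, the required expectation is therefore at most a constant times

$$\mathbb E_\sigma\sup_{\|\theta\|\le4}\sum_i\sigma_ia_i\|Y_i-\theta\|^2+\mathbb E_\sigma\sup_{\|\theta\|\le4,\|v\|=1}\sum_i\sigma_ia_i\langle Y_i-\theta,v\rangle .$$

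Expand the square and note that $\sum\sigma_ia_i\|Y_i\|^2$ has mean zero. The display is at most

$$11\,\mathbb E_\sigma\Big\|\sum_i\sigma_ia_iY_i\Big\|+20\,\mathbb E_\sigma\Big|\sum_i\sigma_ia_i\Big|\le53\Big(\sum_ia_i^2\Big)^{1/2}.\qquad\square$$

A Vitali type selection now takes us from one ball to all of $\Theta$.

**Lemma A.5.** *For every $r>0$,*

$$\Big(\mathbb E_\sigma\sup_{\theta\in\Theta}\|Z_r(\theta)\|^p\Big)^{1/p}\le C\varepsilon r^{-1}M(3r)^{1/2-1/\ell}\mu(H)^{1/\ell}.$$

*Proof.* Choose $c_1,c_2,\ldots$ successively, with $c_j$ maximizing $\mu(B(\cdot,r))$ over $\Theta_j=\Theta\setminus\bigcup_{i<j}B(c_i,2r)$. The maximum $m_j$ is attained because only finitely many values occur. Stop when $\Theta_j$ is empty or $m_j=0$. The balls $B(c_j,r)$ are disjoint, so the procedure ends and $\sum_jm_j\le\mu(H)$. On the part of $\Theta$ left uncovered, $Z_r=0$.

Let $T_j$ be the supremum of $\|Z_r\|$ over $\Theta_j\cap B(c_j,2r)$. By the choice of $c_j$, it has variance bound $16m_j/(Nr^2)$. We have

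$$\max_jT_j\le\max_j\mathbb E_\sigma T_j+\Big\{\sum_j(T_j-\mathbb E_\sigma T_j)_+^p\Big\}^{1/p}.$$

Lemma A.4 and Fact A.1 yield

$$\big(\mathbb E_\sigma\max_jT_j^p\big)^{1/p}\le\frac C{r\sqrt N}\Big\{\sqrt{M(3r)}+\sqrt p\,\Big(\sum_jm_j^{p/2}\Big)^{1/p}\Big\}.$$

Since $p\ge\ell\ge2$,

$$\Big(\sum_j m_j^{p/2}\Big)^{1/p}\le\Big(\sum_j m_j^{\ell/2}\Big)^{1/\ell}\le M(3r)^{1/2-1/\ell}\mu(H)^{1/\ell}.$$

The same quantity bounds $\sqrt{M(3r)}$, and $\sqrt{p/N}\le C\varepsilon$. □

**Lemma A.6.** *We have $\|[\mu^\circ]_\varepsilon\|_p\le C$ and $\mathbb P\{[\mu-\bar F]_\varepsilon>C\}\le e^{-t}$.*

*Proof.* By symmetrization, $\|[\mu-\bar F]_\varepsilon\|_p\le2\|[\mu^\circ]_\varepsilon\|_p$. So the second claim follows from the first and Markov's inequality. We treat the terms of the seminorm in turn, with $r_k=2^k\varepsilon$ for $k\ge0$.

*Step 1: the mass and $U$.* A dimension-free bound of this kind for equal weights is due to Gnettner, Yeon and Kokoszka (2026). We give a proof for general weights. Let $\mathcal G$ be an isonormal Gaussian process on $H$. The classical identity $\langle U(z),v\rangle=\sqrt{\pi/2}\,\mathbb E[\mathcal G(v)\,\mathrm{sgn}\,\mathcal G(z)]$ and the Cauchy–Schwarz inequality give

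$$\|\mu^\circ\|_U^2\le\frac\pi2\,\mathbb E_{\mathcal G}\sup_{c\in\mathbb R}\Big|\sum_i\sigma_ia_i\,\mathrm{sgn}(\mathcal G(Y_i)-c)\Big|^2 .$$

Fix $\mathcal G$ and order the indices by $\mathcal G(Y_i)$. The inner sum is a sum of $\sigma_ia_i$ over a final segment minus such a sum over an initial segment. Doob's inequality gives $\mathbb E_\sigma\|\mu^\circ\|_U^2\le8\pi\sum a_i^2\le8\pi\mu(H)/N$. By Fact A.1,

$$\big(\mathbb E_\sigma(|\mu^\circ(H)|+\|\mu^\circ\|_U)^p\big)^{1/p}\le C\sqrt{p\mu(H)/N}.$$

By Lemma A.3, the right side has $L^p$ norm at most $C\varepsilon$.

*Step 2: $q_\varepsilon$.* Let $V=\sum_{k\ge0}r_k^{-2}M(3r_k)$. If $\kappa\le2$, then $N^{-1}\log(eN)\le C\omega(N^{-1/2})$, and hence

$$(p+\log(eN))/N\le C\omega(\varepsilon).\tag{A.7}$$

Use (A.4) and (A.7) if $\kappa\le2$, and (A.5) if $\kappa>2$. Summing over $k$ gives in all cases

$$\|V\|_p\le C\omega(\varepsilon)/\varepsilon^2 .\tag{A.8}$$

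Since $q_\varepsilon(z)\le\sum_k4^{1-k}\mathbb 1(\|z\|\le r_k)$, we have $\|\mu^\circ\|_{q_\varepsilon}\le4\varepsilon^2V$. This gives the required bound.

*Step 3: $P_\varepsilon$ when $\kappa>2$.* The series $P_\varepsilon=\sum_kA_{r_k}$ converges uniformly, so

$$\int P_\varepsilon(y-\theta)\mu^\circ(dy)=\sum_{k\ge0}Z_{r_k}(\theta).\tag{A.9}$$

If $r_k\le\varepsilon^{2/\alpha}$, use $\sup_\Theta\|Z_{r_k}\|\le4M(r_k)/r_k$. By (A.5) its $L^p$ norm is at most $C\varepsilon^2/r_k$, and these bounds sum to at most $C\varepsilon$.

For the other $k$, (A.5) gives $\|M(3r_k)\|_p\le C(r_k\wedge1)^\alpha$. By Lemma A.5 and Hölder's inequality,

$$\Big\|\sup_\Theta\|Z_{r_k}\|\Big\|_p\le C\varepsilon\,r_k^{-1}(r_k\wedge1)^{\alpha(1/2-1/\ell)}.$$

These bounds also sum to at most $C\varepsilon=C\psi(\varepsilon)$, because $\alpha(1/2-1/\ell)>1$.

*Step 4: $P_\varepsilon$ when $\kappa\le2$.* By Lemmas A.5 and A.3, the terms of (A.9) with $r_k>1$ contribute at most $C\varepsilon$ in $L^p$. The other terms are those with $k<k_0$, where $1\le k_0\le C\log(eN)$. We treat them together, to avoid losing a logarithmic factor.

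For $j<k_0$, let $\mathcal C_j$ be a maximal subset of $\{\theta\in\Theta:\mu(B(\theta,r_j))\ge1/N\}$ whose points are more than $2r_j$ apart. It has at most $N\mu(H)$ elements. For $c\in\mathcal C_j$ put

$$T_{j,c}=\sup_{\theta\in\Theta\cap B(c,2r_j)}\Big\|\sum_{j\le k<k_0}Z_{r_k}(\theta)\Big\|.$$

Given $\theta\in\Theta$, let $j<k_0$ be the first index with $\mu(B(\theta,r_j))\ge1/N$, and let $j=k_0$ if there is none. Then

$$\sum_{k<j}\|Z_{r_k}(\theta)\|\le\sum_{k\ge0}\frac4{Nr_k}=\frac8{N\varepsilon}\le8\varepsilon .$$

If $j<k_0$, then $\theta\in B(c,2r_j)$ for some $c\in\mathcal C_j$, by maximality. So it remains to bound $\max_{j,c}T_{j,c}$.

By Lemma A.4 and the Cauchy–Schwarz inequality, $\mathbb E_\sigma T_{j,c}\le C\sqrt{k_0V/N}$. At most two of the operators $A_{r_k}(z)$ are nonzero for any $z$, so $T_{j,c}$ has variance bound $32V/N$. There are at most $k_0N\mu(H)$ pairs $(j,c)$. Fact A.1, a union bound and (A.7) give

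$$\big(\mathbb E_\sigma\max_{j,c}T_{j,c}^p\big)^{1/p}\le C\Big\{\frac{k_0+p+\log(1+k_0N\mu(H))}N\,V\Big\}^{1/2}\le C\{\omega(\varepsilon)(1+\mu(H))V\}^{1/2}.$$

By the Cauchy–Schwarz inequality, Lemma A.3 and (A.8), the right side has $L^p$ norm at most $C\omega(\varepsilon)/\varepsilon=C\psi(\varepsilon)$. □

The next two lemmas are deterministic. The first uses the standard localization of a convex minimization problem; compare Niemiro (1992).

**Lemma A.7.** *Let $F,\bar F$ be any probability laws satisfying Conditions 1 and 2 with $\tau=1$. Let $0<\varepsilon\le1$ and $b\le\varepsilon$. Suppose that $\nu=\sum_ia_i\delta_{y_i}$, with arbitrary $a_i\ge0$, satisfies $[\nu-\bar F]_\varepsilon\le A$. Then (2.2) holds for the points $y_i$ with weights $a_i/\nu(H)$, for every minimizer and every $u\in J$ with $\lambda(u|x)^2\ge C\psi(\varepsilon)$. Here $C$ depends only on $A$ and $\kappa$.*

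*Proof.* Fix $u\in J$, translate so that $Q(u|x)=0$, and abbreviate $D=D(u|x)$ and $\lambda=\lambda(u|x)$. As $F$ has no atom at the origin, $\int U\,dF=-u$. Put $S=\int(U+u)\,d\nu$. By the hypothesis, Condition 2 and (A.2), there is $A_1=A_1(A,\kappa)\ge1$ with

$$|\nu(H)-1|\le A_1\varepsilon,\quad\|S\|\le A_1\varepsilon,\quad\Big\|\int P_\varepsilon\,d\nu-D\Big\|\le A_1\psi(\varepsilon),\quad\int q_\varepsilon\,d\nu\le A_1\omega(\varepsilon).\tag{A.10}$$

Let $L\ge1$ and $\|v\|\le L\varepsilon$. Let $\xi$ be a subgradient of the norm at $z-v$. Thus $\xi=U(z-v)$ if $z\ne v$, and $\|\xi\|\le1$ in any case. We claim that

$$\|\xi-U(z)+P_\varepsilon(z)v\|\le16L^2q_\varepsilon(z).\tag{A.11}$$

If $\|z\|\ge2L\varepsilon$, then $P_\varepsilon(z)=P(z)=U'(z)$. Since $\|U''(y)\|\le3\|y\|^{-2}$, Taylor's formula gives the bound $6\|v\|^2/\|z\|^2\le6L^2q_\varepsilon(z)$. Otherwise $L\sqrt{q_\varepsilon(z)}\ge1/2$, and the left side is at most $2+4L\sqrt{q_\varepsilon(z)}\le16L^2q_\varepsilon(z)$. This proves the claim.

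The subgradients of the convex function $\Lambda(\theta)=\sum_ia_i\Phi(u,y_i-\theta)$ at $v$ are the vectors $-g$ with $g=\sum_ia_i(\xi_i+u)$, where $\xi_i$ is a subgradient of the norm at $y_i-v$. Take $L=3A_1/\lambda$. By (A.10) and (A.11), every such $g$ satisfies

$$\|g-S+Dv\|\le17A_1L^2\omega(\varepsilon)=153A_1^3\lambda^{-2}\omega(\varepsilon)\qquad(\|v\|\le L\varepsilon).\tag{A.12}$$

Assume that $\lambda^2\ge153A_1^2\psi(\varepsilon)$, so that the right side of (A.12) is at most $A_1\varepsilon$. For $\|v\|=L\varepsilon$ we get

$$\langle g,v\rangle\le(2A_1\varepsilon-\lambda L\varepsilon)\|v\|<0 .$$

By convexity, $\Lambda(cv)>\Lambda(v)$ for all $c>1$. Hence every minimizer $\hat v$ has $\|\hat v\|\le L\varepsilon$, which is the first bound in (2.2).

At $\hat v$ we may take $g=0$ in (A.12), and so $\|\hat v-D^{-1}S\|\le153A_1^3\lambda^{-3}\omega(\varepsilon)$. Finally $A_1\varepsilon\le1/153$, so $\nu(H)\ge1/2$ and

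$$\|S/\nu(H)-S\|\le2A_1^2\varepsilon^2\le2A_1^2\omega(\varepsilon).$$

The remainder equals $\hat v-D^{-1}S/\nu(H)$, so the second bound follows. □

**Lemma A.8.** *Let $0<\rho<1$ and $F(B(c,T))\ge(3+\rho)/4$. Then $\|Q(u|x)-c\|\le4T/(1-\rho)$ for $\|u\|\le\rho$. If moreover $F$ satisfies (2.1) with $\tau=1$ and $\Theta=B(c,4T/(1-\rho))$, then $\inf_{\|u\|\le\rho}\lambda(u|x)$ is bounded below by a positive constant depending only on $\kappa$, $\rho$ and $T$.*

*Proof.* Take $c=0$. We have $\|y-\theta\|-\|y\|\ge\|\theta\|-2T$ for $\|y\|\le T$, and $\|y-\theta\|-\|y\|\ge-\|\theta\|$ for all $y$. So the population criterion at $\theta$ is at least $(1-\rho)\|\theta\|/2-2T$. It vanishes at $\theta=0$, which proves the first claim.

Write $Q=Q(u|x)$, and let $\|v\|=1$ and $0<\eta\le T$. The points of $B(0,T)$ within distance $\eta$ of the line $Q+\mathbb Rv$ can be split into at most $3T/\eta$ sets of diameter at most $3\eta$. Their total mass is at most $(3T/\eta)(3\eta)^\kappa$. Since $\kappa>1$, this is at most $1/4$ for a suitable $\eta=\eta(\kappa,T)$. The rest of $B(0,T)$ has mass at least $1/2$, so

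$$\langle v,D(u|x)v\rangle=\int\frac{\mathrm{dist}(y,Q+\mathbb Rv)^2}{\|y-Q\|^3}F(dy)\ge\frac{\eta^2}2\Big(\frac{1-\rho}{5T}\Big)^3.\qquad\square$$

### A.2 Proof of Theorem 2.1

Rescale so that $\tau=1$. By Lemma A.6, the event $\{[\mu-\bar F]_\varepsilon\le A\}$ has probability at least $1-e^{-t}$ for some $A=A(\kappa)$. On this event apply Lemma A.7 with $\nu=\mu$. The normalized weights are $a_i/\mu(H)=w_{n,i}$, so (2.2) follows. □

### A.3 Proofs of the corollaries

Corollary 2.2 follows from Theorem 2.1 and Lemma A.8. From now on, constants may depend on the model but not on $n$.

*Proof of Corollary 2.3(i).* We show the dependence on $x$ by a subscript. By Condition 3, $N_x\asymp nh_n^s$ uniformly on $I$. For large $n$, each $\bar F_x$ is a mixture of laws satisfying (2.1), and so satisfies it too. Take $t=(s+2)\log n$ and $\varepsilon=c_0h_n^\beta+\sup_{x\in I}\sqrt{t/N_x}$, which tends to zero.

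Let $I_n\subset I$ be a $1/n$-net with $O(n^s)$ points. For $x'\in I_n$ define

$$\Delta_{x'}(z)=K_0\Big(\frac{(\|z-x'\|-1/n)_+}{h_n}\Big)-K_0\Big(\frac{\|z-x'\|+1/n}{h_n}\Big)\in[0,1].$$

This dominates $|K((x-z)/h_n)-K((x'-z)/h_n)|$ whenever $\|x-x'\|\le1/n$. Write $K_0$ as the integral of the indicators of its level sets. Each level contributes to $\Delta_{x'}$ only on a spherical shell of width at most $2/n$, so $\mathbb E\Delta_{x'}(X)\le C/n$.

By Lemma A.6, (A.1) and the Borel–Cantelli lemma, almost surely for all large $n$ and all $x'\in I_n$,

$$[\mu_{x'}-\bar F_{x'}]_\varepsilon\le C,\qquad\sum_i\Delta_{x'}(X_i)\le t .$$

If $x\in I$ and $\|x-x'\|\le1/n$, the measures $N_x(\mu_x-\bar F_x)$ and $N_{x'}(\mu_{x'}-\bar F_{x'})$ then differ in total variation by at most $t+C\le CN_x\varepsilon^2$. By (A.3), $\sup_{x\in I}[\mu_x-\bar F_x]_\varepsilon\le C$. Lemma A.7 completes the proof. □

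*Proof of Corollary 2.3(ii).* Consider the block $2^{j-1}<n\le2^j$. Let $\mathcal H_j$ be the set of its bandwidths and let $h^*=\max\mathcal H_j$. Put

$$W_i(h)=K((x-X_i)/h),\qquad W_i^*=\mathbb 1(\|X_i-x\|\le h^*),\qquad N^*=2^j\mathbb EW_1^* .$$

Take $t=2\log j$, $p=\ell t$ and $\varepsilon=\sqrt{t/N^*}+c_0(h^*)^\beta$. Throughout the block, $N\asymp N^*$ and $\varepsilon\asymp\sqrt{\log\log n/(nh_n^s)}+h_n^\beta$. The sequence

$$\Xi_m=\max_{h\in\mathcal H_j}\Big[\sum_{i\le m}\{W_i(h)\delta_{Y_i}-\mathbb E(W_i(h)\delta_{Y_i})\}\Big]_\varepsilon$$

is a nonnegative submartingale. For large $j$,

$$\Big\|\max_{m\le2^j}\Xi_m\Big\|_p\le4\Big\|\max_{h\in\mathcal H_j}\Big[\sum_{i\le2^j}\sigma_iW_i(h)\delta_{Y_i}\Big]_\varepsilon\Big\|_p\le8\Big\|\Big[\sum_{i\le2^j}\sigma_iW_i^*\delta_{Y_i}\Big]_\varepsilon\Big\|_p\le CN^*.$$

The first inequality combines Doob's inequality and symmetrization. For the second, fix the data and order the indices with $W_i^*=1$ by $\|X_i-x\|$. The weights $W_i(h)\in[0,1]$ are then non-increasing. Summation by parts bounds each seminorm by the largest seminorm of a partial sum of the $\sigma_i\delta_{Y_i}$, and Doob's inequality applies to the signs. The third inequality is Lemma A.6 for the weights $W_i^*$, whose smoothed law satisfies (2.1) by Condition 4.

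By Markov's inequality, with probability at least $1-j^{-2}$ we have $[\mu-\bar F]_\varepsilon\le C$ for all $n$ in the block. The Borel–Cantelli lemma and Lemma A.7 finish the proof. □

*Proof of Corollary 2.4.* The law $F$ has a locally bounded density. So it satisfies (2.1) with $\kappa=d$ on any bounded $\Theta$, for a suitable $\tau$. By Lemma A.8 we can choose $\Theta$ to contain all quantiles with $\|u\|\le\rho$, and $\inf_{\|u\|\le\rho}\lambda(u|x)>0$. The assumptions make $g$ continuous at $x$ and force $h_n\to0$, so $N\asymp nh_n^s$.

Given $X_i$, couple $Y_i$ maximally with a variable $Y_i'$ of law $F$. Then $Y_i'$ is independent of $X_i$. For the conditional densities we have

$$g(x')\int|f(y|x')-f(y|x)|dy\le2\int|f(x',y)-f(x,y)|dy .$$

Hence $\sum_iW_i\mathbb 1(Y_i\ne Y_i')$ has mean $O(nh_n^{s+\beta})=O(\log n)$. By (A.1) and the Borel–Cantelli lemma, it is $O(\log n)$ almost surely.

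Take $t=2\log n$ and $\varepsilon=\sqrt{t/N}$. The measure $\mu'=N^{-1}\sum_iW_i\delta_{Y_i'}$ has mean $F$. By Lemma A.6, $[\mu'-F]_\varepsilon=O(1)$ almost surely. Since $|\mu-\mu'|(H)=O(\varepsilon^2)$, (A.3) gives $[\mu-F]_\varepsilon=O(1)$. Apply Lemma A.7 with $\bar F=F$ and $b=0$. □

### A.4 Proof of Theorem 3.1

Constants now depend on the parameters of the design in Section 3.1. For a sample $Y_1,\ldots,Y_m$, let $\hat Q$ be its $u$-th quantile with equal weights, and put

$$R=\hat Q-D^{-1}m^{-1}\sum_{i=1}^m(U(Y_i)+u).$$

This is the remainder relative to $F_0$. Write $\mathbb P_a$ and $\mathbb E_a$ when the sample is i.i.d. with law $F_a$.

**Lemma A.9.** *There are $c,L_0>0$ and $a_0\in(0,1/2]$ such that, whenever $L_0m^{-1/2}\le a\le a_0$,*

$$\mathbb P_a\{\|R\|\ge c\,\omega(a)\}\ge\tfrac12,\qquad\mathbb P_0\{\|R\|\ge c\,\omega(a)\}\ge\tfrac14e^{-ma^2}.$$

*Proof.* We first locate the $u$-th quantile $Q_a$ of $F_a$. For small real $v>0$, (3.1) gives

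$$\varphi(v):=\int\{U_1(y-ve_1)+u_1\}F_a(dy)=a\vartheta-D_{11}v+E_a(v),$$

where

$$E_a(v)=\int\{U_1(y-ve_1)-U_1(y)+vP_{11}(y)\}F_a(dy).$$

By (A.11) and (A.2), $E_a(v)\le C\omega(v)$. For a lower bound, note that

$$\frac{\partial^2U_1(y)}{\partial y_1^2}=\frac{-3y_1(\|y\|^2-y_1^2)}{\|y\|^5}\ge0\qquad(y_1<0).$$

So the integrand of $E_a(v)$ is nonnegative on the half ball. It is at least $cv^2/\|y\|^2$ where $\|y\|\ge v$ and $-3/4\le U_1(y)\le-1/4$. Since $F_a\ge F_0/2$,

$$E_a(v)\ge cv^2\int_v^1r^{\kappa-3}dr\ge c\,\omega(v).$$

Let $v_*=a\vartheta/D_{11}$. For small $a$ we have $\varphi(v_*)>0>\varphi(2v_*)$, so the continuous function $\varphi$ has a zero $v_a\in(v_*,2v_*)$. The other coordinates of the estimating equation vanish at $v_ae_1$ by symmetry. Thus $Q_a=v_ae_1$ and

$$\|Q_a-v_*e_1\|=E_a(v_a)/D_{11}\ge c\,\omega(a).\tag{A.13}$$

Let $D_a=\int P(y-Q_a)F_a(dy)$. By Lemma A.8, $D_a^{-1}$ is bounded uniformly in $a$. To compare $D_a$ with $D=\int P\,dF_a$, use (4.1) on $\{\|y\|\ge2v_a\}$ and $\|P(z)\|\le1/\|z\|$ on the complement. By (A.2), $\|D_a-D\|\le C\psi(a)$. Also $\|U(y-Q_a)-U(y)\|^2\le4q_{v_a}(y)$. Therefore

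$$\Gamma(y)=D_a^{-1}\{U(y-Q_a)+u\}-D^{-1}\{U(y)+u\}$$

satisfies $\mathbb E_a\|\Gamma\|^2\le C\{\psi(a)^2+\omega(a)\}\le C\psi(a)^2$. By (3.1), $\mathbb E_a\Gamma=-v_*e_1$.

If $R'$ is the remainder relative to $F_a$, then

$$R=(Q_a-v_*e_1)+m^{-1}\sum_{i=1}^m\{\Gamma(Y_i)-\mathbb E_a\Gamma\}+R'.$$

By Chebyshev's inequality, the middle term has norm at most $Cm^{-1/2}\psi(a)$ with probability at least $3/4$. Next apply Theorem 2.1 to $F_a$, with $W_i=1$, $b=0$ and $t=2$. For $L_0\ge\sqrt2$ and small $a_0$, it gives $\|R'\|\le C\omega(\sqrt{2/m})\le Cm^{-1/2}\psi(a)$ with probability at least $1-e^{-2}$. Since $m^{-1/2}\psi(a)\le\omega(a)/L_0$, the first claim follows from (A.13) when $L_0$ is large.

The likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ has second moment at most $(1+a^2)^m\le e^{ma^2}$ under $\mathbb P_0$. The second claim follows from the first by the Cauchy–Schwarz inequality. □

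*Proof of (i).* The number $m$ of covariates within distance $h_n$ of $x$ is binomial with mean $N$. For $N\ge8$ it lies in $[N/2,2N]$ with probability at least $1/2$. Given the covariates, $R_n(u|x)$ is distributed as $R$ under $\mathbb P_0$. Take $a=\frac12\sqrt{t/N}$. If $8L_0^2\le t\le4a_0^2N$ and $m\in[N/2,2N]$, Lemma A.9 gives

$$\mathbb P\big\{\|R_n(u|x)\|\ge c\,\omega(\sqrt{t/N})\ \big|\ X_1,\ldots,X_n\big\}\ge\tfrac14e^{-t/2}.\tag{A.14}$$

For large $t_0$ we have $N\ge8$ and $e^{-t/2}/8\ge e^{-t}$, which proves (i).

*Proof of (ii).* Choose $k_n\asymp h_n^{-s}\asymp n^{1-\gamma}$ points of $I$ whose kernel windows are disjoint. All their counts lie in $[N/2,2N]$, except on an event of probability at most $2k_ne^{-N/8}$, and this is summable in $n$. Given the covariates, the $k_n$ remainders are independent. Apply (A.14) with $t=(1-\gamma)\log n$. The conditional probability that all of them have norm below $c\,\omega(\sqrt{t/N})$ is at most $\exp(-k_nn^{-(1-\gamma)/2}/4)$. This is also summable, and the Borel–Cantelli lemma proves (ii).

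*Proof of (iii).* As $F_a$ is affine in $a$, we have $\bar F=F_{\bar a}$ with $\bar a\le h_n^\beta$, and $\bar a=sh_n^\beta/(s+\beta)$ for large $n$. Condition 2 follows from (3.1). Given the set of indices $i$ with $\|X_i\|\le h_n$, the corresponding responses are i.i.d. with law $F_{\bar a}$. Their number $m$ satisfies $m\bar a^2\to\infty$ in probability, while $\bar a\to0$. The first inequality of Lemma A.9 gives the claim. □
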